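\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ro}{\mathcal R_0}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Uniform Treatment Campaigns Can Sustain a Spatiotemporal SQEIAR Epidemic at Arbitrarily Small Reproduction Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reaction--diffusion SQEIAR model with reinfection and constant coefficients, and ask whether quarantine has done enough once the reproduction number $\Ro$ of the free population is below one. We show that no positive value of $\Ro$ is safe for all parameters and treatments. On every smooth bounded domain of dimension at most three, and for every $r\in(0,1)$, we construct parameters, a periodic and spatially uniform treatment, and an open set of initial data with $\Ro<r$, with the following behavior. Without treatment, less than a fraction $r$ of the population is ever infected. With treatment, the infection persists forever if it is not lethal, and kills more than a fraction $1-r$ of the population if it is. In this construction there is no asymptomatic class, and symptomatic individuals move much more slowly than the others. We also prove that $\Ro<1$ does imply extinction under constant treatment if the susceptibles are the least mobile class, or if there is no asymptomatic class and immunity is not too short. Finally, with an asymptomatic stage and suitable constant coefficients on a dumbbell-shaped domain, the infection can persist with $\Ro<1$ and no control at all.
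\end{abstract}

\noindent\textbf{AMS classification:} 35K57; 35B25; 35B40; 92D30; 93C20.

\section{Introduction}

During COVID-19, as in many earlier epidemics, the first available responses were to quarantine the healthy and to treat the sick. Quarantine is costly, so one wants to know how much of it is enough. The classical answer goes back to Kermack and McKendrick \cite{KM}. It suffices to bring the density of the free population below a critical value, that is, to make the reproduction number $\Ro$ smaller than one. Treatment shortens infections, and is therefore expected only to add a margin of safety.

This principle has been examined in many spatial models. For example, in \cite{DW} it was proved for the diffusive SIS model with mass action and constant coefficients. In \cite{DL} it was proved for an SIRS model with equal diffusion rates, and the case of unequal rates was posed as a problem. Exceptions are also known. In \cite{CS,SW}, endemic equilibria with $\Ro<1$ were found for SIS models whose coefficients vary in space. In \cite{MN}, persistent spots below the threshold were observed numerically in a model where a second contact activates latent hosts. These exceptions rely on a heterogeneous environment or on an additional nonlinearity.

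The SQEIAR model of Elghandouri, Ezzinbi and Mezzan \cite{EEM} has neither feature. It combines mass action, reinfection and one diffusion rate per class, and it was introduced to support partial quarantine with treatment as a substitute for general quarantine. We determine how far the threshold principle supports this strategy.

Our main result, Theorem \ref{main}, holds on every smooth bounded domain. For suitable parameters, with slowly moving symptomatic individuals, \emph{periodic treatment applied equally at all places} turns a small, locally dense outbreak that would have died out into a permanent epidemic, at an arbitrarily small $\Ro$. If the disease is lethal, the treatment raises the death toll from almost nobody to almost everybody. By contrast, Theorem \ref{safe} gives three sets of conditions under which $\Ro<1$ guarantees extinction from all initial data. One of them covers the parameters of Theorem \ref{main} under every constant treatment. Theorem \ref{auto} then shows, on a specially shaped domain, that the full model can violate the threshold principle without any control. To our knowledge, these are the first proofs of persistence below the threshold in a spatially homogeneous diffusive epidemic model with only ordinary mass-action infection and linear transitions.

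The system has no comparison principle, and the persistent solutions are not steady states. We construct them by finding a trapping region for a limiting map and showing that it survives in the original system. The principle that a population accumulates where it moves slowly is familiar from active matter \cite{CT} and from mass-conserving models of cell polarity \cite{Ot}. Here it is driven by the overshoot of repeated local outbreaks. We use the following classical facts.

\begin{theorem}[see \cite{Da,MS}]\label{kernel}
Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth, and let $\mathsf p_t$ be the kernel of the Neumann heat semigroup $e^{t\Delta}$.
\begin{enumerate}
\item[(i)] The kernel is smooth and positive on $\Ob\times\Ob$, and tends to $1/|\Omega|$ uniformly and exponentially as $t\to\infty$. For $t\le1$, $\mathsf p_t(x,x')\le Ct^{-d/2}e^{-c|x-x'|^2/t}$.
\item[(ii)] Uniformly for $y\in\partial\Omega$ and bounded $X,Y$ with $y+\ell X,\,y+\ell Y\in\Ob$,
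\[
(2\pi\ell^2)^{d/2}\,\mathsf p_{\ell^2/2}(y+\ell X,y+\ell Y)=e^{-|X-Y|^2/2}+e^{-|X-Y^*|^2/2}+o(1)\quad\text{as }\ell\to0,
\]
where $Y^*$ is the reflection of $Y$ in the tangent space to $\partial\Omega$ at $y$.
\end{enumerate}
\end{theorem}

Section \ref{s2} recalls the model. Section \ref{s3} treats existence of solutions and conditions for extinction. Section \ref{s4} constructs the treatment campaigns, and Section \ref{s5} the example without control. Section \ref{s6} discusses the results, and Section \ref{s7} concludes.

\section{SQEIAR Epidemic Model}\label{s2}

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is bounded, connected and smooth. The densities of susceptible, quarantined, exposed, asymptomatic, symptomatic and recovered individuals satisfy
\begin{equation}\label{model}
\left\{\begin{aligned}
S_t&=D_1\Delta S-\Lambda S+\xi R-\chi vS,\\
Q_t&=D_2\Delta Q+\chi vS,\\
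E_t&=D_3\Delta E+\Lambda S-kE,\\
A_t&=D_4\Delta A+(1-z)kE-\eta A,\\
I_t&=D_5\Delta I+zkE+(1-p)\eta A-(f+u)I,\\
R_t&=D_6\Delta R+p\eta A+(\alpha f+u)I-\xi R,
\end{aligned}\right.
\qquad \Lambda=\delta E+\mu A+(1-q)I,
\end{equation}
with homogeneous Neumann conditions and continuous nonnegative initial data. The constants $D_i,\delta,\mu,1-q$ are positive, $k,\eta,f,\xi\in(0,1]$, and $z,p,\alpha\in[0,1]$. The treatment $u(t,x)$ and the quarantine $v(t,x)$ are measurable with values in $[0,1]$, and $\chi$ is the characteristic function of the quarantine regions. Symptomatic individuals die at rate $(1-\alpha)f$.

The variable $Q$ does not enter the other equations, and we omit it from now on. We write
\[
\av g=\frac1{|\Omega|}\int_\Omega g,\qquad N=S+E+A+I+R,\qquad J=\Lambda S.
\]
Thus $N$ is the density of the free population and $J$ is the incidence. We have
\begin{equation}\label{mass}
\av N'=-\av{\chi vS}-(1-\alpha)f\av I\le0 .
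\end{equation}
Put
\[
w_I=\frac{1-q}f,\qquad w_A=\frac\mu\eta+(1-p)w_I,\qquad b=\frac\delta k+(1-z)w_A+zw_I .
\]
The reproduction number without treatment is
\[
\Ro=b\,\av{N(0)}.
\]
Time zero may be taken to be the moment at which quarantine has reduced the free population to a given level. The function $W=bE+w_AA+w_II$ satisfies
\begin{equation}\label{W}
\av W'=\av{bJ-\Lambda-w_IuI}\le\av{(bS-1)\Lambda}.
\end{equation}
In particular, if $\Ro<1$, the infection decays under every treatment in the linearization at the uniform disease-free state.

We say that the infection \emph{dies out} if $\int_0^\infty\av J\,dt<\infty$. This implies $\av{E+A+I}\to0$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Existence of solutions and conditions for extinction}\label{s3}

The existence proof in \cite{EEM} bounds the local density by the total population, which is not valid in general. We first record a standard replacement.

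\begin{proposition}
System \eqref{model} has a unique global nonnegative solution, bounded on bounded time intervals.
\end{proposition}

\begin{proof}
Local existence, uniqueness and nonnegativity are standard. We have
\[
(\partial_t-D_3\Delta)E\le-(\partial_t-D_1\Delta)S+\xi R .
\]
Write $\|\cdot\|_{m,t}$ for the norm of $L^m((0,t)\times\Omega)$, $1<m<\infty$. On bounded time intervals, the duality estimate \cite[Lemma 3.4]{Pi} gives $\|E\|_{m,t}\le C(1+\|S\|_{m,t}+\|R\|_{m,t})$. Since $S_t\le D_1\Delta S+\xi R$, also $\|S\|_{m,t}\le C(1+\|R\|_{m,t})$. The linear equations for $A,I,R$ give $\|R(t)\|_{L^m}\le C(1+\|E\|_{m,t})$. By Gronwall's lemma, all components are bounded in every $L^m$. Parabolic regularity then bounds them in $L^\infty$.
\end{proof}

\begin{theorem}\label{safe}
Let $\Ro<1$, and assume one of the following:
\begin{enumerate}
\item[(a)] $u$ is constant and $D_1\le\min\{D_3,D_4,D_5,D_6\}$;
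\item[(b)] $u$ is arbitrary and $D_1=D_5=D_6\le\min\{D_3,D_4\}$;
\item[(c)] $u$ is constant, $z=1$ and $\xi\le k+f$, with arbitrary diffusion rates.
\end{enumerate}
Then the infection dies out, and $\int_0^\infty\av J\,dt$ is bounded independently of $\alpha$ and $v$.
\end{theorem}

\begin{proof}
A constant $u$ can be absorbed into $f$ and $\alpha$. This only lowers $b$, and the bound $f\le1$ is not used below. So we take $u=0$ in (a) and (c). Rescaling the densities, we assume $b=1$. By \eqref{W} and the identity $(S-1)J=(S-1)\Lambda+(S-1)^2\Lambda$,
\begin{equation}\label{low}
\int_0^t\av{(S-1)J}\ge\int_0^t\av{(S-1)\Lambda}\ge-\av{W(0)} .
\end{equation}
By \eqref{mass} and the equation for $E$, the integrals $\int_t^{t+1}\av{J+\Lambda}$ are bounded uniformly in $t$.

Regard $J$ as given, and let $\widetilde S,\widetilde R$ solve the equations of $S,R$ with $\alpha=1$, $v=0$ and the same initial data. Then $R\le\widetilde R$ and $S\le\widetilde S$.

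\emph{Cases (a) and (b).} With $(a_3,a_4,a_5,a_6)=(k,\eta,f,\xi)$, let $K_j=a_j(a_j-(D_j-D_1)\Delta)^{-1}$, and put
\[
H_R=K_6,\quad H_I=K_5H_R,\quad H_A=K_4\big((1-p)H_I+pH_R\big),\quad H_E=K_3\big(zH_I+(1-z)H_A\big).
\]
These operators preserve positivity and means. They are functions of $\Delta$ with spectrum in $[0,1]$. In case (b), $H_I=H_R$ is the identity. The function
\[
\Sigma=\widetilde S+H_EE+H_AA+H_II+H_R\widetilde R\ \ge S
\]
therefore satisfies $(\partial_t-D_1\Delta)\Sigma=-(1-H_E)J$, because all transition terms cancel.

Let $X_t=D_1\Delta X+J$ with $X(0)=0$. Then $\Sigma=e^{tD_1\Delta}\Sigma(0)-(1-H_E)X$, and
\[
\int_0^t\av{J(1-H_E)X}=\tfrac12\av{X(1-H_E)X}(t)+D_1\int_0^t\av{(-\Delta X)(1-H_E)X}\ge0 .
\]
Since $e^{tD_1\Delta}\Sigma(0)\to\Ro$ uniformly and exponentially, we obtain
\[
\int_0^t\av{(S-1)J}\le C-(1-\Ro)\int_0^t\av J .
\]
Together with \eqref{low}, this proves the claim.

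\emph{Case (c).} We use the multiplier method of passivity theory \cite{DV}. Write $\widetilde S=S^0+S^1$ and $\Lambda=\Lambda^0+\Lambda^1$. The superscript $0$ refers to the linear system with the given data and $J=0$, and the superscript $1$ to zero data and input $J$. Then $S^0\to\Ro$ and $\Lambda^0\to0$ uniformly and exponentially. For $M=J+\Lambda^1\ge J$, \eqref{low} gives
\[
-C\le\int_0^t\av{(S-1)M}\le C-(1-\Ro)\int_0^t\av M+\int_0^t\av{S^1M}.
\]
It remains to show that the last integral is nonpositive.

Consider an eigenmode of $-\Delta$ with eigenvalue $\kappa\ge0$, and put
\[
g_E=\frac{k}{\lambda+k+D_3\kappa},\qquad g_I=\frac{f}{\lambda+f+D_5\kappa},\qquad g_R=\frac{\xi}{\lambda+\xi+D_6\kappa}.
\]
The Laplace transforms in this mode satisfy $-\widehat{S^1}=Y\widehat M$, where
\[
Y=\frac{1-H}{(\lambda+D_1\kappa)(1+G)},\qquad H=g_Eg_Ig_R,\qquad G=\frac\delta k\,g_E+w_I\,g_Eg_I .
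\]
The rational function $Y$ vanishes at infinity and has no pole in $\re\lambda\ge0$. Truncating $M$ at time $t$ and using Plancherel's theorem, it suffices to prove $\re Y(i\omega)\ge0$ for $\omega>0$. This holds if $(1-H)(1+\overline G)$ has nonnegative real and imaginary parts. Since $\delta/k+w_I=1$, it is enough to check the two cases $G=g_E$ and $G=g_Eg_I$.

Write $U=1/G=U_1+iU_2$ and $V=H/G=V_1-iV_2$. In both cases $|U|\ge1\ge|V|$ and $U_2,V_2\ge0$. Moreover,
\[
|U|^2(1-H)(1+\overline G)=\big[|U|^2+U_1-V_1(U_1+1)+U_2V_2\big]+i\big[U_2(1+V_1)+V_2(U_1+1)\big].
\]
If $G=g_E$, then $U_1\ge1$ and both brackets are nonnegative. If $G=g_Eg_I$, then $0\le V_1\le1$, so the first bracket is at least $\min\{|U|^2-1,|U|^2+U_1\}\ge0$. In this case
\[
U_2\ge\frac{\omega(k+f)}{kf},\qquad U_1\ge-\frac{\omega^2}{kf},\qquad V_2\le\frac\xi\omega .
\]
Hence the second bracket is at least $\omega(k+f-\xi)/(kf)\ge0$.
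\end{proof}

\section{Existence of campaigns that sustain the epidemic}\label{s4}

In this section $v=0$, $z=1$ and $A(0)=0$, so that $A\equiv0$. The word ``population'' refers to the initial free population $\int_\Omega N(0)$.

\begin{theorem}\label{main}
Let $\Omega$ be any domain as in Section \ref{s2}, and let $r\in(0,1)$. There exist constant parameters with $z=1$, $\xi\le k+f$ and $D_5<D_1=D_3=D_4=D_6$, a $\tau$-periodic function $u_*(t)\in\{0,1\}$, and a nonempty open set $\mathcal O\subset C^1(\Ob)^4$ of positive initial data $(S,E,I,R)$, all with $\Ro<r$, such that the following holds for every datum in $\mathcal O$ and every $\alpha\in[0,1]$.
\begin{enumerate}
\item[(i)] If $u=0$, the infection dies out. The total number of infections, including the initial ones, is less than $r$ times the population.
\item[(ii)] If $u=u_*$ and $\alpha=1$, more than one third of the population is symptomatic at each of the times $\tau,2\tau,3\tau,\dots$
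\item[(iii)] If $u=u_*$ and $\alpha<1$, more than a fraction $1-r$ of the population eventually dies.
\end{enumerate}
\end{theorem}

We take
\[
k=\xi=\delta=1,\qquad f=\ep^2,\qquad 1-q=\ep^3,\qquad D_5=\nu\ep,\qquad D_j=\ep\quad(j\ne5),
\]
so that $b=1+\ep$. The system becomes
\begin{equation}\label{eps}
\begin{aligned}
S_t&=\ep\Delta S-(E+\ep^3I)S+R,& I_t&=\nu\ep\Delta I+E-(\ep^2+u)I,\\
E_t&=\ep\Delta E+(E+\ep^3I)S-E,& R_t&=\ep\Delta R+(\alpha\ep^2+u)I-R .
\end{aligned}
\end{equation}
The mobile population $P=S+E+R$ satisfies $N=P+I$ and
\begin{equation}\label{P}
P_t=\ep\Delta P-E+(\alpha\ep^2+u)I .
\end{equation}

Let $\psi(x)=x-\log x$. Define $\sigma(x)=x$ for $0\le x\le1$. For $x>1$, let $\sigma(x)\in(0,1)$ be the solution of $\psi(\sigma)=\psi(x)$. Put $Z(x)=x-\sigma(x)$. These are the densities that escape and that catch the infection in a Kermack--McKendrick outbreak at density $x$. Both functions are continuous. On $(1,\infty)$ we have $\sigma'<0$, with $\sigma'(1^+)=-1$ and $\sigma(\infty)=0$.

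We will show that a short campaign followed by a pause, of total duration $s/\ep$, acts approximately as the map
\[
\Phi_s(P,I)=\big(e^{s\Delta}\sigma(P+I),\ e^{\nu s\Delta}Z(P+I)\big).
\]
One period of $u_*$ consists of many shorter pauses, which concentrate the population, and one long pause, which restores a standard profile. We choose, in this order, a length $\ell$, the number of campaigns, $\nu$ and $\ep$.

\subsection{The limiting dynamics}

Put $n_1=r/4$ and $n_0=rn_1/4$, and define $h_*>1$ by $\sigma(h_*)=n_0/8$. We call a positive function $N\in C(\Ob)$ \emph{clustered} if
\[
\max N>2h_*,\qquad |\{N\ge1\}|<\frac{n_0|\Omega|}{4h_*},\qquad \{N\ge0.99\max N\}\subset B(y,\ell/2)
\]
for some $y\in\partial\Omega$, the ball being open. These conditions are open in $C(\Ob)$.

Let $\mathcal K$ be the set of pairs
\[
(P,I)=\big(n-\av{\mathfrak m},\ e^{\ell^2\Delta/2}\mathfrak m\big),\qquad n_0\le n\le n_1,\qquad n_0/2\le\av{\mathfrak m}\le n .
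\]
Here $\mathfrak m$ is a nonnegative measure on $\Ob$, supported in a closed ball of radius $\ell/2$ centered on $\partial\Omega$, and $\av{\mathfrak m}=\mathfrak m(\Ob)/|\Omega|$. The set $\mathcal K$ is compact in $C^1(\Ob)^2$.

\begin{lemma}\label{cluster}
If $\ell$ is small enough, $P+I$ is clustered for every $(P,I)\in\mathcal K$.
\end{lemma}

\begin{proof}
Let $N=P+I>0$, and let $y$ be the center of the ball that supports $\mathfrak m$. By Theorem \ref{kernel}, uniformly on $\Ob$ and on $\mathcal K$,
\[
\frac{(2\pi\ell^2)^{d/2}}{2\mathfrak m(\Ob)}\,N(y+\ell X)=\varphi(X)+o(1),\qquad \varphi(X)=\int e^{-|X-Y|^2/2}\,d\mathfrak m'(Y).
\]
Here $\mathfrak m'$ is a probability measure on $\{|Y|\le1/2\}$, symmetric with respect to the tangent space.

The Hessian of $\log\varphi$ is $-\mathrm{Id}$ plus the covariance matrix of a probability measure on this ball. It is therefore at most $-\frac34\mathrm{Id}$. So $\varphi$ has a unique maximum point $X_*$, and
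\[
|X_*|\le\tfrac12,\qquad \varphi(X_*)\ge e^{-1/8},\qquad \varphi(X)\le\varphi(X_*)e^{-3|X-X_*|^2/8}.
\]
By symmetry $X_*$ lies in the tangent space, so $y+\ell X_*$ is within $O(\ell^2)$ of $\partial\Omega$. Since $e^{-3/128}<0.98$, for small $\ell$ the set $\{N\ge0.99\max N\}$ lies in $B(y+\ell X_*,\ell/4)$. This proves the third condition. The first follows from $\max N\ge c\ell^{-d}$. Finally, $P\le1/4$ and the Gaussian bound give $\{N\ge1\}\subset B(y,\sqrt\ell)$, which proves the second.
\end{proof}

Fix such an $\ell$. Choose $\varrho\in(0,n_0/6)$ so that $P+I$ is clustered, and bounded below by a positive constant, whenever $(P,I)$ is within $C^1$-distance $\varrho$ of $\mathcal K$. Let $\mathcal V$ be the set of such pairs that are nonnegative and satisfy $n_0\le\av{P+I}\le n_1$.

\begin{lemma}\label{aggregate}
For $(P,I)\in\mathcal V$, put $N_0=P+I$, $n=\av{N_0}$ and
\[
N_{j+1}=Z(N_j)+\rho_j,\qquad \rho_j=\av{\sigma(N_j)} .
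\]
There is an integer $m$, independent of $(P,I)$, such that $\av{Z(N_m)}\ge n/2$ and $Z(N_m)$ vanishes outside $\{N_0\ge0.99\max N_0\}$.
\end{lemma}

\begin{proof}
We have $\av{N_j}=n$ and $\rho_j\le n\le1/4$. Also $N_j=g_j(N_0)$, where $g_0$ is the identity and $g_{j+1}=Z\circ g_j+\rho_j$. Each $g_j$ is nondecreasing. A value that is at most $1$ at one step stays at most $1$ afterwards.

Let $h=0.99\max N_0$ and $h'=0.995\max N_0$. Since $\mathcal V$ is bounded in $C^1$, the measure of $\{N_0\ge h'\}$ is bounded below uniformly. Conservation of the mean therefore gives $g_j(h')\le B$ for all $j$, with $B$ uniform on $\mathcal V$.

On $(1,B]$ we have $Z'\ge1+c$. As long as $g_j(h)>1$, the gap $g_j(h')-g_j(h)$ is thus multiplied by at least $1+c$ at each step. It starts above $0.01$ and cannot exceed $B$. Hence $g_j(h)\le1$ after a uniformly bounded number of steps. This proves the assertion on the support.

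Now let $M_j=\av{(N_j-h_*)_+}\le\av{Z(N_j)}$. There are two cases at each step.
\begin{itemize}
\item If $\rho_j\ge n_0/4$, every value above $h_*$ increases by at least $n_0/8$. In particular $M_{j+1}\ge M_j$.
\item If $\rho_j<n_0/4$, then, since $\{N_j>1\}\subset\{N_0>1\}$,
\[
M_{j+1}\ge\av{Z(N_j)}-h_*\frac{|\{N_0>1\}|}{|\Omega|}\ge n-\frac{n_0}4-\frac{n_0}4\ge\frac n2 .
\]
\end{itemize}
Since $h'>h_*$ and $g_j(h')\le B$, the second case occurs for some $j\le8B/n_0$. From then on $M_j\ge n/2$.
\end{proof}

\subsection{A single campaign}

Put $T=\sqrt{\log(1/\ep)}$ and $L=\log^2(1/\ep)$.

\begin{lemma}\label{campaign}
Fix $\nu\in(0,1)$ and $s>0$. There is a constant $C_1=C_1(\nu,s)$ with the following property. For any fixed $M\ge1$, consider nonnegative initial data with $P(0)=P_0$, $I(0)=I_0$ and
\begin{equation}\label{data}
\begin{gathered}
\|(P_0,I_0)\|_{C^1}\le M,\qquad P_0\le\tfrac12,\qquad P_0+I_0\ge1/M,\qquad \av{P_0+I_0}\le\tfrac14,\\
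E(0)\le M\ep^3,\qquad R(0)\le M\ep^2 .
\end{gathered}
\end{equation}
Let $u=1$ on $[0,T]$ and $u=0$ afterwards. Then, as $\ep\to0$, uniformly in these data and in $\alpha$,
\[
\big\|(P,I)(s/\ep)-\Phi_s(P_0,I_0)\big\|_{C^1}\to0 .
\]
Moreover, $E(s/\ep)\le C_1\ep^3$ and $R(s/\ep)\le C_1\ep^2$ for $\ep\le\ep_0(M,\nu,s)$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, it suffices to consider sequences $\ep\to0$ along which $P_0+I_0$ converges uniformly to a function $N_*$. Put $\sigma_*=\sigma(N_*)$.

\emph{Step 1: the treatment.} On $[0,T]$, as long as $E\le\ep^2$, we have $I\le Me^{-t}+\ep^2$, and hence $P\le C$ by \eqref{P}. The equation for $E$ then gives $E\le C\ep^3e^{CT}=o(\ep^2)$. So these bounds hold on all of $[0,T]$. Since $\|e^{t\Delta}g-g\|_\infty\le C\sqrt t\,\|g\|_{C^1}$, Duhamel's formula gives
\begin{equation}\label{treat}
I=e^{-t}I_0+O(\ep^{1/3}),\qquad P=P_0+(1-e^{-t})I_0+O(\ep^{1/3})\qquad\text{on }[0,T].
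\end{equation}

For $t\ge T$ we have $P_t\le\ep\Delta P+\ep^2I$ and $I_t\le\nu\ep\Delta I+P$. Hence $P\le C$ and $I\le C(1+t)$ up to time $s/\ep$. It follows that
\begin{equation}\label{R}
R=\min(t,T)e^{-t}I_0+O(\ep^{1/3})\qquad\text{on }[0,L].
\end{equation}
Since $\av I\le1/4$, we also have $\|I\|_{L^2}\le C\ep^{-1/2}$. The bound $\|e^{t\Delta}\|_{L^2\to L^\infty}\le C(1+t^{-d/4})$ is integrable at $t=0$, so \eqref{P} yields
\begin{equation}\label{up}
P(t)\le e^{\ep(t-t')\Delta}P(t')+C\ep^{1/2},\qquad T\le t'\le t\le s/\ep .
\end{equation}

\emph{Step 2: the local outbreak.} We claim that
\begin{equation}\label{claim}
\limsup_{\ep\to0}P(L,x_0)\le\sigma_*(x_0)\qquad\text{for every }x_0\in\Omega .
\end{equation}
If $N_*(x_0)\le1$, this follows from \eqref{treat} and \eqref{up}. Suppose that $N_*(x_0)=1+a$ with $a>0$. Then $I_0(x_0)\ge1/2$ for small $\ep$. Define
\[
S^\circ(t)=P_0(x_0)+I_0(x_0)\int_0^t\min(t',T)e^{-t'}dt',\qquad a_\ep=S^\circ(\infty)-1,\qquad t_*=\frac{3\log(1/\ep)}{a_\ep}.
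\]
Then $a_\ep\to a$, $t_*=o(L)$ and $\int_0^\infty(S^\circ(\infty)-S^\circ)\le C$.

Let $\mathcal Q_j\subset\Omega$ be the cube with center $x_0$ and half-side $j\ep^{1/4}$. We use a local comparison principle. If $w\le C$, $w(0)\le0$ and $w_t\le\ep\Delta w+Cw_+$ on $[0,t_*]\times\mathcal Q_{j+1}$, then $w\le\ep^{10}$ on $[0,t_*]\times\mathcal Q_j$. Indeed, on the cube of half-side $\ep^{1/4}$ around $x'\in\mathcal Q_j$, the function $w$ lies below the supersolution
\[
2C\exp\big(-\ep^{-1/4}+(C+1)t\big)\sum_{l=1}^d\cosh\big((x_l-x'_l)/\sqrt\ep\big).
\]

By \eqref{R}, $R=(S^\circ)'+O(\ep^{1/4})$ on $\mathcal Q_5$. Comparing alternately $S$ and $E$ with functions of $t$ alone, we obtain in succession, for $t\le t_*$,
\begin{align*}
S&\le S^\circ+\ep^{1/5}&&\text{on }\mathcal Q_4,\\
E&\le C\ep^3e^{a_\ep t}&&\text{on }\mathcal Q_3,\\
S&\ge S^\circ-\ep^{1/5}-C\ep^3e^{a_\ep t}&&\text{on }\mathcal Q_2,\\
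E&\ge c\,\ep^3e^{a_\ep t}&&\text{on }\mathcal Q_1,\quad t\ge1 .
\end{align*}
The second bound uses $\ep^3IS\le C\ep^3(1+t)$ and $\ep^{1/5}t_*\to0$. For the fourth, the source $\ep^3IS$ is at least $c\ep^3$ for $t\in[1/2,1]$, and the third bound gives $S-1\ge a_\ep-g(t)$ with $g\ge0$ and $\int_0^{t_*}g\le C$.

Take any points $x_\ep\in\mathcal Q_{1/2}$. The functions $(S,E)(t_*+t,x_\ep+\sqrt\ep X)$ are bounded. By interior parabolic estimates, a subsequence converges locally uniformly on $\mathbb R\times\mathbb R^d$ to a bounded solution of
\[
\mathsf S_t=\Delta\mathsf S-\mathsf{ES},\qquad \mathsf E_t=\Delta\mathsf E+(\mathsf S-1)\mathsf E .
\]
For $t\le0$, the functions $U=e^{-at}\mathsf E$ and $V=e^{-at}(1+a-\mathsf S)$ satisfy $c\le U\le C$, $0\le V\le C$ and
\[
U_t=\Delta U-e^{at}UV,\qquad V_t=\Delta V-aV+U(1+a-e^{at}V).
\]
Their gradients are therefore bounded. Let $m_U(t)$ and $m_V(t)$ be the suprema of $|\nabla U|$ and $|\nabla V|$ over times up to $t$. Apply Duhamel's formula from a time tending to $-\infty$. The gradient of the heat flow of a bounded function tends to zero, so
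\[
m_U\le Ce^{at}(m_U+m_V),\qquad m_V\le C(m_U+e^{at}m_V).
\]
Both suprema vanish for very negative $t$. By uniqueness, $(\mathsf S,\mathsf E)$ is independent of $X$ at all times.

The limit is thus the Kermack--McKendrick orbit issuing from $(1+a,0)$, up to a time shift. The shift is bounded because $c\le U\le C$. Along this orbit $\psi(\mathsf S)+\mathsf E$ is constant and $\mathsf S+\mathsf E\to\sigma(1+a)$. Since $x_\ep$ was arbitrary, for each $\theta>0$ there is $t_0$ such that
\[
\limsup_{\ep\to0}\ \sup_{\mathcal Q_{1/2}}P(t_*+t_0)\le\sigma(1+a)+\theta .
\]
As $\sqrt{\ep L}=o(\ep^{1/4})$, inequality \eqref{up} and the Gaussian bound give \eqref{claim}.

\emph{Step 3: the final size.} For $t\ge T$,
\[
\av{P-\log S}'=(\alpha\ep^2+\ep^3)\av I-\av{\ep|\nabla\log S|^2+R/S}\le\ep^2 .
\]
This is the diffusive form of the Kermack--McKendrick integral; compare \cite{Du}. Both $P(T)$ and $S(T)$ tend uniformly to $N_*$. Since $S\le P$ and $\psi(N_*)=\psi(\sigma_*)$,
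\begin{equation}\label{entropy}
\av{\psi(P(t))-\psi(\sigma_*)}\le o(1)\qquad\text{on }[T,s/\ep].
\end{equation}

Let $t_\ep\ge L$ be any times with $\ep t_\ep\to0$. By \eqref{claim}, dominated convergence and \eqref{up}, $(P(t_\ep)-\sigma_*)_+\to0$ in $L^1$. Because $c\le\sigma_*\le1$,
\[
\psi(P)-\psi(\sigma_*)\ge\tfrac12(\sigma_*-P)_+^2-C(P-\sigma_*)_+ .
\]
Hence \eqref{entropy} gives $P(t_\ep)\to\sigma_*$ in $L^1$.

Next, $N_t=\ep\Delta(P+\nu I)-(1-\alpha)\ep^2I$. Testing against smooth functions that satisfy the Neumann condition shows that $N(t_\ep)\to N_*$ weakly as measures. Therefore $I(t_\ep)\to Z(N_*)$ weakly as measures.

\emph{Step 4: the pause.} We have $\sigma_*\le1$ and $\av{\sigma_*}\le1/4$. For each fixed $s_0\in(0,s/2]$, Step 3, \eqref{up} and the positivity of the heat kernel give, for small $\ep$,
\begin{equation}\label{sub}
S\le P\le1-c(s_0)\qquad\text{on }[s_0/\ep,s/\ep],
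\end{equation}
with $c(s_0)$ independent of $M$. There $E_t\le\ep\Delta E-c(s_0)E+C\ep^2$, so $E\le\ep^{3/2}$ on $[2s_0/\ep,s/\ep]$ for small $\ep$. By a diagonal argument, we can choose the times $t_\ep$ of Step 3 so that $E\le\ep^{3/2}$ on $[t_\ep,s/\ep]$.

On this interval, in the slow time $s'=\ep t$,
\[
I_{s'}=\nu\Delta I-\ep I+O(\ep^{1/2}),\qquad P_{s'}=\Delta P+\alpha\ep I+O(\ep^{1/2}).
\]
By Step 3 and smoothing, $I\to e^{\nu s'\Delta}Z(N_*)$ in $C^1$, uniformly for $s'\in[s/2,s]$. The term $\alpha\ep I$ tends to zero in $L^1$ at all times, and in $L^\infty$ for $s'\ge s/2$. Hence $P(s/\ep)\to e^{s\Delta}\sigma_*$ in $C^1$.

Finally, $\av{Z(N_*)}\le1/4$ gives $I\le C(\nu,s)$ for $s'\in[s/2,s]$. With \eqref{sub} for $s_0=s/2$, the equations for $E$ and $R$ give the stated bounds, with a constant independent of $M$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{The trapping region.} Let $m$ be given by Lemma \ref{aggregate}, and put
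\[
s_1=\nu^{-1/2},\qquad s_2=\frac{\ell^2}{2\nu},\qquad \Psi=\Phi_{s_2}\circ\Phi_{s_1}^{\,m}.
\]
As $\nu\to0$ we have $s_1\to\infty$ and $\nu s_1\to0$. Thus $\Phi_{s_1}(P,I)\to(\av{\sigma(P+I)},Z(P+I))$ uniformly on compact sets of nonnegative pairs in $C(\Ob)^2$. These maps are equicontinuous on bounded sets, and $\mathcal V$ is relatively compact in $C(\Ob)^2$. Therefore, uniformly on $\mathcal V$,
\[
\Psi(P,I)\longrightarrow\big(n-\av{Z(N_m)},\ e^{\ell^2\Delta/2}Z(N_m)\big)\qquad\text{in }C^1 .
\]
By Lemma \ref{aggregate}, the limit belongs to $\mathcal K$, and its second component has mean at least $n/2$.

Fix $\nu$ so small that the error is below $\varrho/2$ and the first component is at most $1/3$ after each of the $m+1$ maps. The intermediate pairs are then bounded in $C^1$, and their sums are bounded below by a positive constant.

Let $\tau=(ms_1+s_2)/\ep$. Define the $\tau$-periodic function $u_*$ to be $1$ on the intervals $[js_1/\ep,\,js_1/\ep+T]$, $0\le j\le m$, and $0$ on the rest of $[0,\tau)$. Let $C_1$ be the larger of the constants of Lemma \ref{campaign} for $s_1$ and $s_2$. Consider the condition
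\begin{equation}\label{trap}
(P,I)\in\mathcal V,\qquad E\le C_1\ep^3,\qquad R\le C_1\ep^2 .
\end{equation}
Suppose that it holds at time $j\tau$. For small $\ep$ we can apply Lemma \ref{campaign} successively $m+1$ times, with one sufficiently large $M$. By the preceding paragraph and \eqref{mass}, each output satisfies \eqref{data}.

It follows that at time $(j+1)\tau$ the pair $(P,I)$ is within $\varrho$ of $\mathcal K$, the bounds on $E$ and $R$ hold, and
\begin{equation}\label{third}
\av{I((j+1)\tau)}\ge\tfrac12\av{N(j\tau)}-\varrho>\tfrac13\av{N(j\tau)} .
\end{equation}
So \eqref{trap} holds again unless $\av N$ has fallen below $n_0$. The required smallness of $\ep$ does not depend on $j$ or $\alpha$.

\emph{The initial data.} Take an element of $\mathcal K$ with $n=3n_1/4$ and $\av{\mathfrak m}=n_0/2$. Let $\mathcal O$ consist of the positive data with $(P,I)$ in a small $C^1$-neighborhood of this element, $E<C_1\ep^3$ and $R<C_1\ep^2$. We choose the neighborhood so that \eqref{trap} holds and
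\[
P\le\tfrac14,\qquad \av I<\tfrac34n_0,\qquad \tfrac12n_1<\av N<n_1 .
\]
Then $\Ro=(1+\ep)\av{N(0)}<r$ and $n_0<r\av{N(0)}$.

\emph{Proof of (ii) and (iii).} If $\alpha=1$, then $\av N$ is constant, so \eqref{third} holds for all $j\ge0$. This is (ii).

Let $\alpha<1$, and suppose that $\av N\ge n_0$ at all times. Then \eqref{third} again holds for all $j$. Since $\av I'\ge-2\av I$, we get $\int_0^\infty\av I=\infty$, which contradicts \eqref{mass}. Hence eventually $\av N<n_0<r\av{N(0)}$. This is (iii).

\emph{Proof of (i).} Let $u=0$. Choose $B$, independent of $\ep$, with $I(0)\le B$ and $E(0)\le3B\ep^3$. As long as $P\le3/4$, the constant pair $(3B\ep^3,B)$ is a supersolution of the cooperative linear system for $(E,I)$. The source in \eqref{P} is then $O(\ep^2)$. The semigroup $e^{\ep t\Delta}$ decays at rate $c\ep$ on functions of mean zero, so
\[
P\le\av P+\max P(0)+C\ep\le\tfrac12+C\ep<\tfrac34 .
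\]
Thus $S\le3/4$ at all times, and $\Lambda\ge\frac43J$. Here $W=(1+\ep)E+\ep I$, and \eqref{W} gives
\[
\big(\tfrac13-\ep\big)\int_0^\infty\av J\le\av{W(0)}\le C\ep .
\]
For small $\ep$, we conclude that $\av{E(0)+I(0)}+\int_0^\infty\av J<n_0<r\av{N(0)}$. \qed

\section{Persistence Without Control}\label{s5}

Theorem \ref{safe}(c) concerns three stages, $E\to I\to R$. The full model also contains the path $E\to A\to I\to R$. It is known that an infectious stage followed by three removed stages can produce oscillations \cite{HSD}, and that oscillations can shift an epidemic threshold \cite{Ba}. We combine these two effects with the reduction of dumbbell domains to patch systems \cite{HV,Mo}.

\begin{theorem}\label{auto}
Let $u=v=0$ and $\alpha=1$.
\begin{enumerate}
\item[(i)] For all domains and parameters, there is no steady state with $J\not\equiv0$ and $\Ro\le1$.
\item[(ii)] For $d\in\{2,3\}$, there exist a smooth bounded connected domain, constant parameters with $z=p=0$ and $\xi\le k+f$, and a nonempty open set of positive data in $C(\Ob)^5$, all with $\Ro<1$, such that $\liminf_{t\to\infty}\av{E(t)}>0$.
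\end{enumerate}
\end{theorem}

\begin{proof}
For (i), normalize $b=1$. At a steady state, \eqref{W} gives $\av{(S-1)\Lambda}=0$, and hence $\av{(S-1)J}\ge0$. Also $\xi R=HJ$, where $H$ is a function of $\Delta$ with spectrum in $[0,1]$. Expanding $D_1\Delta S=(1-H)J$ in eigenfunctions gives $\av{(S-\av S)J}\le0$. Thus $\av S\ge1$ and $\Ro>1$.

For (ii), take
\[
z=p=0,\qquad \eta=f=\xi=1,\qquad \delta=k(1-\theta-\theta^2),\qquad \mu=\theta,\qquad 1-q=\theta^2,
\]
so that $b=1$. The number $k$ will be slightly larger than $108$. A final change of time unit puts all transition rates in $(0,1]$.

\emph{Step 1: stable oscillations without diffusion.} Consider the kinetic system on a level set $N>1$, and put $y=kE$. Its endemic equilibrium is $S=1$, $y=A=I=R=y_*$, where $N=1+(3+1/k)y_*$. For $\theta=0$ the system reads
\begin{equation}\label{ode}
(\log y)'=k(N-1)-y-k(A+I+R),\qquad A'=y-A,\qquad I'=A-I,\qquad R'=I-R .
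\end{equation}
With $a=1/(1+\lambda)$, its characteristic function is $\Xi(\lambda)=\lambda+y_*(1+k(a+a^2+a^3))$. The polynomial $(1+\lambda)^3\Xi=\lambda^4+a_1\lambda^3+\dots+a_4$ has coefficients
\[
a_1=3+y_*,\quad a_2=3+(3+k)y_*,\quad a_3=1+3(1+k)y_*,\quad a_4=(1+3k)y_* .
\]
At $(k,y_*)=(108,1/23)$,
\begin{equation}\label{factor}
23(1+\lambda)^3\,\Xi(\lambda)=(\lambda^2+5)(23\lambda^2+70\lambda+65).
\end{equation}
There are two stable roots and the pair $\pm i\omega$, where $\omega=\sqrt5$.

The Hurwitz determinant $\mathcal H=a_1a_2a_3-a_3^2-a_1^2a_4$ is the product of the pairwise sums of the roots. Near this point it is therefore a negative smooth multiple of the real part of the critical pair. Direct calculation gives
\[
\mathcal H(108,y_*)=(1-23y_*)^2(8+68y_*),\qquad \partial_k\mathcal H(108,1/23)=-700/23^3 .
\]
For $k$ slightly above $108$, $\mathcal H$ thus has two simple zeros near $1/23$ and is negative between them. At the larger zero, which corresponds to a value $N=N_+$, the equilibrium loses stability transversally as $N$ decreases.

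We compute the direction of this Hopf bifurcation at $(108,1/23)$. Write the normal form as $\zeta'=i\omega\zeta+c_1\zeta|\zeta|^2+\cdots$, and on the center manifold put
\[
y/y_*=1+\zeta+\bar\zeta+w_2\zeta^2+\bar w_2\bar\zeta^2+w_0|\zeta|^2+\cdots .
\]
Solve the three linear equations in \eqref{ode} term by term and substitute into the first. The coefficients of $|\zeta|^2$, $\zeta^2$ and $\zeta^2\bar\zeta$ give, respectively,
\[
w_0=0,\qquad \Xi(2i\omega)\,w_2=i\omega,\qquad \Xi'(i\omega)\,c_1=-i\omega(1-w_2).
\]
From \eqref{factor},
\[
\Xi'(i\omega)=\frac{50}{23},\qquad w_2=\frac{23\,(2410+11i\omega)}{84675},\qquad \re c_1=-\frac{23}{50}\,\omega\im w_2<0 .
\]
This sign persists for $k$ close to $108$, and we fix such a $k>108$. The bifurcation at $N_+$ is then nondegenerate and supercritical, and remains so for small $\theta>0$. By the Hopf theorem \cite{Ku}, for $N<N_+$ close to $N_+$ there is a cycle $\Gamma_N$, hyperbolic and attracting in its level set. Its amplitude is of order $\sqrt{N_+-N}$.

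\emph{Step 2: the mean susceptible density.} Let $\bar S(N)$ be the time average of $S$ on $\Gamma_N$. The transfer function from $J$ to $\Lambda$ is
\[
G(\lambda)=\frac k{k+\lambda}\big(1-\theta-\theta^2+\theta a+\theta^2a^2\big).
\]
At the Hopf frequency $\omega$,
\[
\beta:=\re\Big(\frac1{G(i\omega)}-1\Big)=\theta\,\frac{\omega^2(1-1/k)}{1+\omega^2}+O(\theta^2).
\]
Fix a small $\theta>0$, so that $\beta>0$.

Let $\widehat S,\widehat J,\widehat\Lambda$ be the first Fourier coefficients on the cycle. The amplitude is of order $|\widehat\Lambda|$, and the higher harmonics are $O(|\widehat\Lambda|^2)$. The identity $J-\Lambda=(S-1)\Lambda$ gives
\[
y_*\widehat S=(1/G(i\omega)-1)\widehat\Lambda+O(|\widehat\Lambda|^2).
\]
By \eqref{W}, $(S-1)\Lambda$ has time average zero. Therefore
\[
\bar S(N)=1-2\beta|\widehat\Lambda|^2/y_*^2+O(|\widehat\Lambda|^3).
\]
So $\bar S(N)<1$ near $N_+$, and $\bar S(N)\to1$ as $N\uparrow N_+$. By the mean value theorem, there is $N^\circ$ with $\bar S(N^\circ)<1$ and $\bar S'(N^\circ)>0$.

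\emph{Step 3: two patches.} Choose $\gamma>0$ so small that
\[
n:=\gamma N^\circ+(1-\gamma)\bar S(N^\circ)<1 .
\]
Let $F$ be the kinetic vector field for $X=(S,E,A,I,R)$, and let $D=\kappa\operatorname{diag}(1,\nu,\nu,\nu,\nu)$. Consider
\begin{equation}\label{patch}
X_1'=F(X_1)+(1-\gamma)D(X_2-X_1),\qquad X_2'=F(X_2)+\gamma D(X_1-X_2)
\end{equation}
on the invariant hyperplane $\gamma N_1+(1-\gamma)N_2=n$, where $N_j$ is the sum of the components of $X_j$.

For $\kappa=0$ and $N_1$ near $N^\circ$, there is a family of periodic orbits $\Gamma_{N_1}\times\{(N_2,0,0,0,0)\}$. Since $N_2<1$, the return map has a simple multiplier $1$, corresponding to $N_1$, and all its other multipliers lie inside the unit circle. For small $\kappa$, we solve the fixed point equations in the other directions by the implicit function theorem. The increment of $N_1$ over one return is then
\[
\kappa(1-\gamma)\,\tau(N_1)\Big[\frac{n-\gamma N_1}{1-\gamma}-\bar S(N_1)-\nu\big(N_1-\bar S(N_1)\big)\Big]+O(\kappa^2),
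\]
where $\tau(N_1)$ is the period and the error is in $C^1$.

For $\nu=0$ the bracket vanishes at $N^\circ$ with negative derivative. It has such a zero for a small $\nu>0$ as well. For small $\kappa>0$ we obtain a periodic orbit $\Gamma$ whose critical multiplier is $1-c\kappa+O(\kappa^2)$. Thus $\Gamma$ is asymptotically stable in the hyperplane. It is positive, since $(E,A,I,R)$ in the second patch solves a stable cooperative linear system with positive forcing. We fix $\nu$ and $\kappa$.

By stability and continuous dependence, there are $\varrho,\varrho',t_1>0$ with the following property. Suppose $\gamma$ and $n$ are changed by less than $\varrho'$. Then every solution of \eqref{patch} in the new hyperplane that starts within $\varrho$ of $\Gamma$ is within $\varrho/2$ of $\Gamma$ at time $t_1$. We may assume that $n+\varrho'<1$ and that the closed $\varrho$-neighborhood of $\Gamma$ is positive.

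\emph{Step 4: the domain.} Write $x=(x_1,x')$. Take two convex bodies of revolution on opposite sides of $\{x_1=0\}$, with volume fractions $\gamma$ and $1-\gamma$. They are smooth except at the origin, near which their union is $\{|x'|<|x_1|\}$. Open the neck by replacing this cone with $\{|x'|<h\vartheta(x_1/h)\}$, where $\vartheta$ is smooth and positive and $\vartheta(t)=|t|$ for $|t|\ge2$. This defines a smooth connected domain $\Omega_h$.

Its two halves are bi-Lipschitz images of a ball, uniformly in $h$. Let $\Pi$ be the averaging over each half. The Poincar\'e and Sobolev inequalities on the halves, and Nash's argument \cite[Section 2.4]{Da}, give
\[
\|g-\Pi g\|_{L^2}\le C_0\|\nabla g\|_{L^2},\qquad \|e^{t\Delta}\|_{L^2\to L^\infty}\le C_0\quad(t\ge1),
\]
with $C_0$ independent of $h$. A logarithmic cutoff on $h<x_1<\sqrt h$ shows that the first positive Neumann eigenvalue $\lambda_h$ tends to zero. By the first inequality, its normalized eigenfunction is within $C_0\sqrt{\lambda_h}$ of the range of $\Pi$, and the next eigenvalue is at least $C_0^{-2}$. Consequently, for each $t_0>0$,
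\begin{equation}\label{semi}
\sup_{t\ge t_0}\ \sup_{\|g\|_{L^2}\le1}\big\|e^{t\Delta/\lambda_h}g-\av g-e^{-t}(\Pi g-\av g)\big\|_{L^2}\to0\qquad(h\to0).
\end{equation}

Take $D/\lambda_h$ as the diffusion matrix in \eqref{model}. By \eqref{semi}, the linear part converges to that of \eqref{patch}, taken with the volume fraction $\gamma_h\to\gamma$ of $\Omega_h$. Regard the patch solutions that start within $\varrho$ of $\Gamma$ as piecewise constant functions, and let $C_2$ bound their $L^2$ norms. Put $B=C_0(C_2+1)+1$ and
\[
\mathcal U=\big\{X\in C(\overline{\Omega_h})^5:\ X>0,\ \|X\|_\infty<B,\ \operatorname{dist}(\Pi X,\Gamma)<\varrho,\ |\av N-n|<\varrho'\big\}.
\]

Modify $F$ outside $\{|X|_\infty\le B+1\}$ so that it is bounded and Lipschitz. Choose $t_0<t_1/2$ with $2t_0\sup|F|<1$. For $X(0)\in\mathcal U$, let $x(t)$ be the patch solution starting at $\Pi X(0)$. Duhamel's formula, \eqref{semi} and Gronwall's lemma give
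\[
\sup_{t_0\le t\le t_1}\|X(t)-x(t)\|_{L^2}\to0\qquad\text{uniformly on }\mathcal U .
\]
Here the initial layers contribute $o(1)$ to the time integrals, because the semigroups are contractions.

For $t\le2t_0$ we have $\|X(t)\|_\infty<B+1$. For $2t_0\le t\le t_1$, Duhamel's formula over a time $\lambda_h/(\kappa\nu)$ gives
\[
\|X(t)\|_\infty\le C_0(C_2+1)+o(1)<B .
\]
So the modification of $F$ is never active. Positivity and the mean $\av N$ are preserved. For small $h$, the time-$t_1$ map therefore sends the nonempty open set $\mathcal U$ into itself. On $\mathcal U$ we have $\Ro<1$ and $\av E\ge c$. Since $\av E'\ge-k\av E$, assertion (ii) follows.
\end{proof}

\section{Discussion and Implications}\label{s6}

The mechanism behind Theorem \ref{main} is as follows. A campaign returns the sick to the susceptible class at nearly the same moment. Where they are numerous, a new outbreak follows and leaves far fewer susceptibles than the threshold density. Susceptibles from the rest of the territory diffuse into the depleted area, while the newly sick stay there. Each campaign thus moves more people into the cluster. The treatment itself carries no spatial information and never lengthens an infection.

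Both the timing and the difference in mobility are needed. By Theorem \ref{safe}(c), every constant treatment leads to extinction for the same parameters. By Theorem \ref{safe}(b), the same campaigns lead to extinction if all classes diffuse equally.

The COVID-19 example in \cite{EEM} uses equal diffusion rates, so Theorem \ref{safe}(b) applies to it. Its parameters give $b\approx1.685\times10^{-3}$, that is, a critical mean density of about $593$, against an initial mean density of about $9454$. Once the free population is below this level, the number of further infections is bounded under every treatment, uniformly in the fatality rate.

Our counterexamples are not calibrated to a disease. Theorem \ref{main} uses widely separated time scales, a small mobility ratio, and an initial outbreak that is dense near one boundary point. Theorem \ref{auto} uses a narrow neck, and its proof gives values of $\Ro$ only slightly below one. The two theorems show that a general guarantee must use more information than $\Ro$, even if it is known that no endemic equilibrium exists.

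\section{Conclusion}\label{s7}

We have tested the threshold principle for the spatial SQEIAR model with reinfection. It holds under the three sets of conditions in Theorem \ref{safe}. For suitable parameters, spatially uniform periodic treatment makes it fail on every smooth bounded domain and at arbitrarily small reproduction numbers. With four disease stages, it can also fail without control.

\medskip
\noindent\textbf{Future Direction:} It remains open how small the ratio $D_5/D_1$ must be for uniform campaigns to sustain an epidemic with $\Ro<1$. We also do not know whether Theorem \ref{auto}(ii) holds on convex domains, or whether the condition $\xi\le k+f$ can be removed from Theorem \ref{safe}(c).

\end{document}
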